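\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\zCG}{z^{CG}}
\newcommand{\zs}{z^{\mathrm{surr}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Bounds from Weight Updates in Aggregated Column Generation Need Not Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated column generation replaces each group of linking constraints in a Dantzig--Wolfe master problem by one weighted constraint. Kothari, Luedtke and Marshall update the weights along the residuals, with Robbins--Monro step sizes, and their analysis shows that a subsequence of the resulting bounds tends to the Dantzig--Wolfe bound. We show that this cannot be improved to convergence of the whole sequence, which is what their theorem asserts as displayed. Consider any Robbins--Monro sequence with $t(1-\alpha_{t+1}/\alpha_t)\to\gamma$; their choice $\alpha_0/(t+1)$ has $\gamma=1$. For each $\varepsilon>0$ we construct a linear program with real data on which, for all large $T$, at least $T^{\gamma-\varepsilon}$ of the first $T$ iterations lose $99\%$ of what the linking constraints contribute to the bound. Every aggregated problem in the run has a unique optimal solution, and the exponent $\gamma$ is best possible. We also prove that the bounds do converge if there is only one group or if an interiority condition holds, while two groups can fail for suitable steps. For two-stage stochastic programs, relatively complete recourse and a full-dimensional first stage guarantee convergence. Without the recourse assumption the counterexample carries over, when ties are broken by the smallest residual.
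\end{abstract}

\section{Introduction}

Strong bounds for two-stage stochastic mixed-integer programs (SMIPs) can be obtained by giving each scenario its own copy of the first-stage decision, convexifying the scenarios separately, and tying the copies together with nonanticipativity constraints (NACs) \cite{CS,LS}. The resulting problem has the Dantzig--Wolfe form
\begin{equation}\label{eq:dw}
\zCG=\min\{c^\top x: Ax=b,\ x\in\conv(\X)\},
\end{equation}
where $\conv(\X)$ is a polytope and the $m$ linking constraints $Ax=b$ are the NACs. We assume throughout that \eqref{eq:dw} is feasible.

Since $m$ is often large, Kothari, Luedtke and Marshall \cite{KLM} split the linking constraints into $r$ groups $A^\ell x=b^\ell$ and keep one combination of each. Weights $w=(w^1,\dots,w^r)\in\R^m$ give the lower bound
\begin{equation}\label{eq:agg}
\zs(w)=\min\{c^\top x:(w^\ell)^\top(b^\ell-A^\ell x)=0\ \ \forall \ell\in[r],\ x\in\conv(\X)\}.
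\end{equation}
Their \emph{quasi-gradient method} starts from all-ones weights, finds an optimal solution $x_t$ of \eqref{eq:agg} for the current weights $w_t$, and sets
\begin{equation}\label{eq:upd}
w_{t+1}=w_t+\alpha_t g_t,\qquad g_t=b-Ax_t .
\end{equation}
The steps are a \emph{Robbins--Monro sequence}: $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Let $\Delta_t=\zCG-\zs(w_t)\ge0$. Theorem~2 of \cite{KLM} is displayed as $\liminf_t\zs(w_t)=\zCG$, which is equivalent to $\Delta_t\to0$. Its proof establishes $\sum\alpha_t\Delta_t<\infty$ and hence only $\liminf_t\Delta_t=0$. The weaker statement may well be the intended one, and it guarantees that the \emph{best} bound found tends to $\zCG$. There are nevertheless good reasons to ask for the stronger one. Algorithm~2 of \cite{KLM} returns its \emph{last} bound. Moreover, the method is proposed as an alternative to subgradient ascent on the Lagrangian dual, whose multipliers and bounds converge under the same step-size conditions \cite{AW}. We show that the stronger statement is false, determine how often the bound can be poor, and give conditions under which the statement is true.

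The method belongs to the literature on surrogate duality \cite{Glover}. Dyer \cite{Dyer} proposed a quasi-subgradient method for a single surrogate constraint. Kiwiel \cite{Kiwiel} analyzed such methods for semicontinuous quasiconvex objectives, including convergence of the iterates under square-summable steps. These analyses use convexity of level sets, which $\zs$ lacks. Ermoliev, Kryazhimskii and Ruszczy\'nski \cite{EKR,KR} also build aggregates from residuals, and study primal sequences formed from the solutions of the aggregated problems. Our question concerns the optimal values of the individual aggregated problems. Because $\zs$ can be discontinuous, even convergence of the weights does not settle it.

Examples of nonconvergence are known for subgradient methods on nonconvex functions \cite{RZ} and for stochastic variants whose steps are not square summable \cite{Kong}. In our examples the problem is a linear program, the method is deterministic, and the steps are square summable. One ingredient is the greedy approximation of a number by signed sums $\sum\pm\alpha_t$. The cancellation between consecutive terms that we use is known from work of Bettin, Molteni and Sanna \cite{BMS} and Steinerberger \cite{St}.

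\paragraph{Contributions.}
Call the Robbins--Monro sequence \emph{regular with index $\gamma$} if $t(1-\alpha_{t+1}/\alpha_t)\to\gamma\in\R$. This is the Galambos--Seneta condition \cite{GS}. It covers $\alpha_0/(t+1)^\gamma$ for $1/2<\gamma\le1$, as well as $1/((t+2)\log(t+2))$. On an instance with $\zs(0)<\zCG$, call iteration $t$ a \emph{collapse} if
\[
\Delta_t\ge0.99\,(\zCG-\zs(0)).
\]
At a collapse the bound is almost as weak as if all linking constraints were deleted. Let $N(T)$ count the collapses with $t<T$.

\begin{enumerate}[label=(\roman*)]
\item For every regular sequence and every $\varepsilon>0$, we construct a linear program with $N(T)\ge T^{\gamma-\varepsilon}$ for all large $T$, with no ties in any iteration. Every instance has $N(T)\le T^{\gamma+o(1)}$. The construction uses real data that depend on the steps. For $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0$ rational, four groups and rational data already give $N(T)=\Omega(\log T)$ (Theorem~\ref{thm:main}).

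\item For every Robbins--Monro sequence, $\Delta_t\to0$ if there is one group or if an interiority condition holds (Theorem~\ref{thm:pos}). With two groups, the weights can converge to a global \emph{minimizer} of $\zs$, and for one nonincreasing Robbins--Monro sequence the bounds fail to converge (Theorem~\ref{thm:two}).

\item For SMIPs, the bounds converge under relatively complete recourse and a full-dimensional first stage (Corollary~\ref{cor:pos}). Without the recourse assumption, the counterexample extends to the variant implemented in \cite{KLM}, provided ties are broken by the smallest residual norm (Corollary~\ref{cor:neg}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:dw} treats the general problem \eqref{eq:dw}. Section~\ref{sec:smip} transfers the results to SMIPs, and Section~\ref{sec:end} lists the remaining questions.

\section{Weight Updates for Dantzig--Wolfe Decomposition}\label{sec:dw}

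Section~\ref{sec:rev} fixes notation and recalls what is known. Section~\ref{sec:pos} proves the convergence results, which indicate what a counterexample must look like. Sections~\ref{sec:two} and~\ref{sec:main} give the counterexamples. Step sizes are always Robbins--Monro, norms are Euclidean, and the method is run without a stopping test.

\subsection{Surrogate and Lagrangian Relaxation Review}\label{sec:rev}

We describe an instance by the polytope
\[
Z=\{(g,d)=(b-Ax,\ \zCG-c^\top x):x\in\conv(\X)\}.
\]
The gap of the aggregated problem and the gap of the Lagrangian relaxation are
\[
\Delta(w)=\max\{d:(g,d)\in Z,\ (w^\ell)^\top g^\ell=0\ \forall\ell\},
\qquad
\sigma(\pi)=\max_{(g,d)\in Z}\,(d-\pi^\top g).
\]
Thus $\Delta_t=\Delta(w_t)$ and $0\le\Delta(w)\le\Delta(0)=\sigma(0)$. Linear programming duality shows that $\Pi=\{\pi:\sigma(\pi)=0\}$ is nonempty and that
\begin{equation}\label{eq:dual}
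\Delta(w)=\min_{\mu\in\R^r}\sigma(\mu^1w^1,\dots,\mu^rw^r).
\end{equation}
In particular, $\Delta$ is upper semicontinuous. We write $\mu_t$ for a minimizer in \eqref{eq:dual} at $w_t$. The point $(g_t,\Delta_t)$ attains the corresponding maximum in $\sigma$.

Since $(w_t^\ell)^\top g_t^\ell=0$, we have
\begin{equation}\label{eq:mono}
\|w_{t+1}^\ell\|^2=\|w_t^\ell\|^2+\alpha_t^2\|g_t^\ell\|^2,
\qquad
\pi^\top(w_{t+1}-w_t)\ge\alpha_t\Delta_t\quad\forall\pi\in\Pi .
\end{equation}
Hence each $\|w_t^\ell\|$ is nondecreasing and bounded. Summing the second relation gives the conclusion proved in \cite{KLM}, for any $w_0$:
\begin{equation}\label{eq:sum}
\sum_t\alpha_t\Delta_t<\infty,\qquad \liminf_{t\to\infty}\Delta_t=0 .
\end{equation}

The next lemma lets us choose the initial weights freely when building examples.

\begin{lemma}\label{lem:init}
For every instance and every $w_0$, there is an instance with the same $\X$, $c$, $\zCG$ and $r$ on which the method started from all-ones weights solves the same aggregated problems as the original run from $w_0$. If the original data and $w_0$ are rational, so are the new data.
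\end{lemma}

\begin{proof}
Consider a row with residual $g$ and initial weight $\omega$. Choose a positive integer $n\ge\omega^2$ and numbers $\nu_1,\dots,\nu_4$ with $2\sum\nu_i^2=1-\omega^2/n$. If $\omega$ is rational, they can be taken rational by the four-square theorem. Let $\xi$ consist of $n$ entries $\omega/n$ and the eight entries $\pm\nu_i$. Then $\|\xi\|=1$ and $\mathbf 1^\top\xi=\omega$.

Replace the row, inside its group, by rows with residual vector $g\xi$. If these rows have weights $\tilde w$, they contribute $(\xi^\top\tilde w)g$ to the aggregate. The number $\xi^\top\tilde w$ starts at $\omega$ and changes by $\alpha_t g$ at iteration $t$, as the original weight does. Apply this to every row.
\end{proof}

\subsection{Conditions for Convergence}\label{sec:pos}

Let $U_\ell$ be the linear span of $\{g^\ell:(g,d)\in Z\}$. The \emph{interiority condition} requires that $\{g:(g,d)\in Z\}$ contain a neighborhood of $0$ in $U=U_1\times\dots\times U_r$.

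We use Hoffman's bound \cite{Hoffman}: for a feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant, depending only on the system, times the largest violation at that point.

\begin{theorem}[Convergence of the bounds]\label{thm:pos}
Suppose that (a) $r=1$, or (b) the interiority condition holds. Then $\Delta_t\to0$ for every Robbins--Monro sequence, every $w_0$, and every choice of optimal solutions.
\end{theorem}

\begin{proof}[Proof of (a)]
We may assume $\sigma(0)>0$. By \eqref{eq:sum}, $\Delta_t\to0$ along some infinite set $\T$ of iterations.

We first show that the weights converge. Let $L$ be the linear span of $\Pi$. By \eqref{eq:mono}, both $\|w_t\|$ and the projection of $w_t$ onto $L$ converge, so $\dist(w_t,L)$ converges. Hoffman's bound gives $\dist(\mu_tw_t,\Pi)=O(\Delta_t)$. Since $\sigma(0)>0$ and $w_t$ is bounded, $|\mu_t|$ is bounded away from zero for large $t\in\T$. Hence $\dist(w_t,L)\to0$, and $w_t$ has a limit $w_\infty$. This limit is nonzero, since otherwise \eqref{eq:mono} would give $w_t=0$ and $\Delta_t=\sigma(0)$ for all $t$.

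By upper semicontinuity it suffices to prove $\Delta(w_\infty)=0$. Suppose instead that $\Delta(w_\infty)=2\epsilon>0$. Comparing $\sigma(\mu_tw_t)$ with $\sigma(\mu_tw_\infty)\ge2\epsilon$ shows that
\begin{equation}\label{eq:bdd}
\liminf\Delta_t\ge2\epsilon\ \text{ along every subsequence on which $\mu_t$ is bounded.}
\end{equation}
So $|\mu_t|\to\infty$ along $\T$. Put $n=w_\infty/\|w_\infty\|$ and write $w_t=\rho_tn+\delta_t$ with $\delta_t\perp n$. Then $\rho_t\to\|w_\infty\|$ and $\delta_t\to0$. For large $t\in\T$ we have $\delta_t\ne0$, because $\delta_t=0$ would give $\Delta_t=2\epsilon$. The aggregated constraint reads
\begin{equation}\label{eq:orth}
\delta_t^\top g_t=-\rho_t\,n^\top g_t .
\end{equation}

On $Z$ we have $d-\mu_tw_t^\top g\le\Delta_t$. If $\mu_t\to-\infty$ along a subsequence, dividing by $|\mu_t|$ gives $n^\top g\le0$ on $Z$. Then \eqref{eq:orth} makes $\|\delta_t\|$ eventually nondecreasing, which is impossible. Therefore $\mu_t\to+\infty$ along $\T$, and $n^\top g\ge0$ on $Z$. Let $F$ be the face of $Z$ on which $n^\top g=0$. The maximum of $d$ over $F$ is $2\epsilon$.

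Let $E=\{t:n^\top g_t>0\}$. For $t\in E$, some vertex $(g,d)\notin F$ satisfies $d-\mu_tw_t^\top g=\Delta_t$. For large $t$, the number $w_t^\top g$ is bounded away from zero at all such vertices, so $\mu_t$ is bounded on $E$. By \eqref{eq:bdd}, $\Delta_t\ge\epsilon$ for large $t\in E$. Define
\[
B_t=\sum_{s\ge t,\ s\in E}\alpha_s<\infty,\qquad \chi_t=\sum_{s\ge t}\alpha_s\,n^\top g_s,
\qquad\text{so that}\qquad \sum_{s\ge t}\alpha_sg_s=\chi_tn-\delta_t .
\]
By \eqref{eq:orth}, $n^\top g_s\to0$, so $0\le\chi_t\le o(1)B_t$. For a fixed $\pi\in\Pi$ and large $t$, \eqref{eq:mono} gives $\epsilon B_t\le\|\pi\|(\chi_t+\|\delta_t\|)$. It follows that $B_t=O(\|\delta_t\|)$ and
\begin{equation}\label{eq:chi}
\chi_t\le o(1)\|\delta_t\| .
\end{equation}

Now let $t\in\T$ be large. On $F$ we have $d-\mu_t\delta_t^\top g\le\Delta_t$. By Hoffman's bound there is a vector $\nu_t$ with $\nu_t^\top g\ge d$ on $F$ and $\|\nu_t-\mu_t\delta_t\|=O(\Delta_t)$. Since $d$ reaches $2\epsilon$ on $F$, the norm $\|\nu_t\|$ is bounded away from zero. As $\mu_t>0$, the angle between $\nu_t$ and $\delta_t$ tends to zero.

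On the other hand, checking the finitely many vertices outside $F$ gives a constant $C$, independent of $t$, with
\[
\nu_t^\top g\ge d-C\|\nu_t\|\,n^\top g\qquad\text{on } Z.
\]
Apply this to $(g_s,\Delta_s)$, multiply by $\alpha_s$, and sum over $s\ge t$. We obtain $\nu_t^\top(\chi_tn-\delta_t)\ge-C\|\nu_t\|\chi_t$, and hence $\nu_t^\top\delta_t\le(C+1)\|\nu_t\|\chi_t$. By \eqref{eq:chi}, the cosine of that angle is at most $o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
Projecting the weights onto $U$ does not change the aggregated problems, so assume $w_t\in U$. Let $D=\max_Z|d|$. Interiority gives $\rho>0$ with $\sigma(\pi)\ge\rho\|\pi\|-D$ on $U$. Thus $|\mu_t^\ell|\,\|w_t^\ell\|\le2D/\rho$. By \eqref{eq:mono}, $w_t^\ell$ is either eventually bounded away from zero or always zero, and in the latter case we take $\mu_t^\ell=0$. So $\mu_t$ is bounded. Using $\mu_t$ in \eqref{eq:dual} at $w_{t+1}$ gives $\Delta_{t+1}\le\Delta_t+C\alpha_t$ for a constant $C>0$.

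The rest is a standard argument; see \cite{AIS}. Suppose $\Delta_t\ge2\epsilon>0$ infinitely often. By \eqref{eq:sum}, there are infinitely many disjoint intervals $(s,t]$ with $\Delta_s<\epsilon$, $\Delta_t\ge2\epsilon$, and $\Delta_j\ge\epsilon$ for $s<j\le t$. Each contributes at least $\epsilon(\epsilon/C-\alpha_s)$ to $\sum\alpha_j\Delta_j$, contradicting \eqref{eq:sum}.
\end{proof}

\subsection{A Counterexample with Two Groups}\label{sec:two}

In the examples we maximize a linear function $d$, that is, we minimize $-d$, and we specify each group by its residual vector. Write $S_t=\sum_{s\ge t}\alpha_s^2$. Two scalar recursions will appear as weights. The first is
\begin{equation}\label{eq:theta}
\theta_{t+1}=\theta_t-\alpha_t\sgn\theta_t .
\end{equation}
We always choose $\theta_0$ so that no $\theta_t$ is zero, which excludes only countably many values. Summing $\theta_{t+1}^2=\theta_t^2-2\alpha_t|\theta_t|+\alpha_t^2$ shows that $\sum\alpha_t|\theta_t|<\infty$ and that $\theta_t^2$ converges. Hence
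\begin{equation}\label{eq:thetasum}
\theta_t\to0,\qquad 2\sum_{s\ge t}\alpha_s|\theta_s|=\theta_t^2+S_t .
\end{equation}
The second recursion describes a weight that is used up exactly at infinity.

\begin{lemma}\label{lem:R}
Let $c_t>0$ be summable, and let $C_t=\sum_{s\ge t}c_s$. There is a positive sequence with $R_{t+1}=R_t-c_t/R_t$ and $C_t\le R_t^2\le2C_t$. If $c_t=o(C_t)$, then $R_{t+1}/R_t\to1$ and $R_t^2\sim2C_t$.
\end{lemma}

\begin{proof}
Set $R_n=0$ and solve backward by the increasing map $R_t=\frac12\bigl(R_{t+1}+(R_{t+1}^2+4c_t)^{1/2}\bigr)$. Then
\[
R_t^2-R_{t+1}^2=c_t(1+R_{t+1}/R_t)\in[c_t,2c_t].
\]
For fixed $t$ these solutions increase with $n$ and are bounded, and their limit has the stated bounds. If $c_t=o(C_t)$, then $1-R_{t+1}/R_t=c_t/R_t^2\to0$, and summing the displayed identity gives $R_t^2\sim2C_t$.
\end{proof}

\begin{theorem}[Two groups]\label{thm:two}
Consider maximizing $y$ over $(h,s,y)\in[0,1]\times[-1,1]\times[0,2]$, with two groups whose residuals are $(h,s)$ and $(h,y)$. For every Robbins--Monro sequence there are initial weights such that every aggregated problem has a unique optimal solution, the weights converge to a point $w_\infty$ with $\Delta(w_\infty)=\Delta(0)=2$, and
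\begin{equation}\label{eq:twolb}
\max\{\Delta_t,\Delta_{t+1}\}\ge\alpha_t/\sqrt{5S_t}\qquad\forall t .
\end{equation}
For some nonincreasing Robbins--Monro sequence this gives $\limsup_t\Delta_t>1/4$.
\end{theorem}

\begin{proof}
Here $\zCG=0$. Take $\theta_t$ from \eqref{eq:theta} and $R_t$ from Lemma~\ref{lem:R} with $c_t=\alpha_t|\theta_t|$. By \eqref{eq:thetasum},
\[
\theta_t^2/2\le R_t^2\le\theta_t^2+S_t .
\]
Start from weights $(a_0,\theta_0)$ and $(a_0,-R_0)$, with $a_0\ge\sup_t|\theta_t|$. Suppose the weights at iteration $t$ are $(a_t,\theta_t)$ and $(a_t,-R_t)$ with $a_t\ge a_0$. The aggregated constraints are $-\theta_ts=a_th=R_ty$. The unique optimal solution is $s=-\sgn\theta_t$, $h=|\theta_t|/a_t\le1$ and $y=|\theta_t|/R_t\le\sqrt2$. Update \eqref{eq:upd} then gives weights of the same form at $t+1$.

The sequence $a_t$ is increasing and bounded, so both weight vectors tend to $(a_\infty,0)$. These weights leave $y$ unconstrained, and $\Delta(w_\infty)=2$. Next, $\Delta_t\ge|\theta_t|/(\theta_t^2+S_t)^{1/2}$. One of $|\theta_t|$ and $|\theta_{t+1}|$ is at least $\alpha_t/2$, and both $S_{t+1}$ and $\alpha_t^2$ are at most $S_t$. This proves \eqref{eq:twolb}.

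Finally, let the steps consist of $\epsilon_j=2^{-2^j}$ repeated $1/\epsilon_j$ times, for $j=0,1,\dots$. This is a Robbins--Monro sequence. At the last occurrence of $\epsilon_j$ we have $S_t=\epsilon_j^2+\sum_{i>j}\epsilon_i\le3\epsilon_j^2$, so the right side of \eqref{eq:twolb} is at least $1/\sqrt{15}$.
\end{proof}

By Lemma~\ref{lem:init}, the same behavior occurs from all-ones weights. Thus one is the largest number of groups for which the Robbins--Monro conditions alone guarantee $\Delta_t\to0$.

\subsection{A Counterexample for Every Regular Step-Size Sequence}\label{sec:main}

The steps used at the end of the last proof drop abruptly. We now show that the failure persists for the usual step sizes, and that it can be nearly as frequent as \eqref{eq:sum} permits.

\begin{theorem}[Frequency of collapses]\label{thm:main}
Let the Robbins--Monro sequence be regular with index $\gamma$, and start from all-ones weights.
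\begin{enumerate}[label=(\alph*)]
\item Every instance with $\Delta(0)>0$ satisfies $N(T)\le T^{\gamma+o(1)}$.
\item For every $\varepsilon>0$ there is a linear program, with real data and a partition of its linking constraints, such that $N(T)\ge T^{\gamma-\varepsilon}$ for all large $T$.
\item If $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0$ rational, there is a linear program with rational data and four groups such that $N(T)=\Omega(\log T)$.
\end{enumerate}
In (b) and (c), $\Delta(0)>0$ and every aggregated problem in the run has a unique optimal solution.
\end{theorem}

In the construction, the bound is good only when a variable $y$ is held near zero. Two groups, $P$ and $Q$, can hold it there. Group $P$ does so at even iterations, and group $Q$ does so as long as one of its weights, $q$, is positive. While $P$ is holding $y$, an auxiliary signal decreases $q$. Eventually $q$ ceases to be positive, and the next odd iteration is a collapse. The residual of that iteration makes $q$ positive again, and the cycle restarts.

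Put $\beta_t=\alpha_t-\alpha_{t+1}$. Regularity gives $\alpha_t=t^{-\gamma+o(1)}$, so $1/2\le\gamma\le1$. It also gives
\begin{equation}\label{eq:reg}
\alpha_{t+1}\sim\alpha_t,\qquad \beta_{t+1}\sim\beta_t\sim\gamma\alpha_t/t,\qquad \alpha_t^2=o(S_t),\qquad S_t=t^{1-2\gamma+o(1)} .
\end{equation}
For $\gamma=1/2$, the last estimate follows from $\sum_{t\le s<2t}\alpha_s^2\le S_t\le S_0$. Set $\gamma_j=\gamma-(2\gamma-1)2^{-j}$. Then $\gamma_j<1$ for all $j\ge0$, $\gamma_j\ge1/2$ for $j\ge1$, and
\begin{equation}\label{eq:exp}
\alpha_tS_t^{-(1-2^{-j})}=t^{\gamma_j-1+o(1)}\to0 .
\end{equation}

\subsubsection{Generating the Signals}

Fix an integer $J\ge0$. A \emph{generator} has variables $s\in[-1,1]$ and $f^0,\dots,f^J\ge0$, and $J+1$ groups:
\[
(f^0,s)\text{ with weights }(a^0_t,\theta_t),\qquad
(f^{j-1},f^j)\text{ with weights }(a^j_t,-R^j_t),\quad j\in[J].
\]
When all $a_t^j$ and $R_t^j$ are positive, the aggregated constraints determine every $f^j$ from $s$, and
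\[
f^J=-\Gamma_t\theta_ts,\qquad \Gamma_t=\frac1{a_t^0}\prod_{j=1}^J\frac{a_t^j}{R_t^j}.
\]
The \emph{nominal run} of a generator takes $s=-\sgn\theta_t$ at every iteration and updates the weights by \eqref{eq:upd}. In this run $\theta_t$ follows \eqref{eq:theta}.

\begin{lemma}\label{lem:gen}
Fix a parity. There are initial weights for which the nominal run has $\theta_t\neq0$, positive $a^j_t$ and $R^j_t$, and bounded $f^j_t$, and satisfies the following:
\begin{enumerate}[label=(\roman*)]
\item $|\theta_t|\le2\beta_t$ for large $t$ of the given parity, and $|\theta_t|\sim\alpha_t$ along the other parity;
\item $\Gamma_t\sim C\,S_t^{-(1-2^{-J})}$ for some constant $C>0$.
\end{enumerate}
If $J=0$ and $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0$ rational, the initial weights can be rational.
\end{lemma}

\begin{proof}
Choose $t^*\ge2$ of the given parity such that $0<\beta_t\le2\beta_{t+2}$ and $2\beta_t\le\alpha_t$ for all $t\ge t^*$. Take $\theta_0=\sum_{t<t^*}\alpha_t+\xi$ with $0<\xi<\beta_{t^*}$, avoiding the countably many excluded values. Then $\theta_{t^*}=\xi$. If $t\ge t^*$ and $|\theta_t|\le2\beta_t$, then
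\[
|\theta_{t+1}|=\alpha_t-|\theta_t|,\qquad |\theta_{t+2}|=\bigl||\theta_t|-\beta_t\bigr|\le\beta_t\le2\beta_{t+2}.
\]
This proves (i).

Set every $a_0^j=1$, and write $W_t^j=\sum_{i\ge t}\alpha_if_i^j$. By \eqref{eq:thetasum}, $a_t^0$ increases to a finite limit. By (i) and \eqref{eq:reg}, $W_t^0\sim S_t/(2a_\infty^0)$ and $\alpha_tf_t^0=o(W_t^0)$.

Suppose that $W^{j-1}_t$ is finite and $\alpha_tf_t^{j-1}=o(W_t^{j-1})$. Then $a_t^j$ also increases to a finite limit. Choose $R^j$ by Lemma~\ref{lem:R} with $c_t=\alpha_ta_t^jf_t^{j-1}$. Its recursion is $R^j_{t+1}=R^j_t-\alpha_tf^j_t$, as \eqref{eq:upd} requires. Hence
\[
W^j_t=R^j_t\sim(2a^j_\infty W_t^{j-1})^{1/2},\qquad \alpha_tf_t^j=o(W_t^j).
\]
By induction, $R_t^j$ is asymptotic to a positive multiple of $S_t^{2^{-j}}$. This gives (ii), and \eqref{eq:exp} gives $f_t^j\to0$.

For the last claim, let $\theta_0/\alpha_0$ be a rational with odd denominator. For $t\ge2$, every sum $\sum_{i=1}^t\pm1/i$ has even denominator, since exactly one term has the highest power of $2$ in its denominator. So $\theta_t\neq0$ for $t\ge2$, while $\theta_0,\theta_1>0$ by construction.
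\end{proof}

Take two generators, one with even parity and one, marked by primes, with odd parity. Define the linear expressions $e=Mf^J$ and $e'=M'f'^J$, and let $e_t,e'_t>0$ be their nominal values. By (ii), we can choose rationals $M,M'>0$ with $M\Gamma_t/(M'\Gamma_t')\to\lambda\in[0.99,1.01]$. Put $\eta_t=M'\Gamma_t'\alpha_t$. Then $\eta_{t+1}\sim\eta_t=t^{\gamma_J-1+o(1)}\to0$, and as $t\to\infty$,
\begin{equation}\label{eq:sig}
\begin{array}{llll}
t\text{ even:}&|\theta_t|\le2\beta_t,& e_t=o(\eta_t),& e'_t\sim\eta_t,\\[2pt]
t\text{ odd:}&|\theta_t|\sim\alpha_t,& e_t\sim\lambda\eta_t,& e'_t=o(\eta_t).
\end{array}
\end{equation}
We use $J\ge1$ for part (b) of the theorem and $J=0$ for part (c). In both cases we may assume
\begin{equation}\label{eq:fast}
\alpha_t\eta_t\ge400\beta_t\qquad\text{for all large }t .
\end{equation}
For $J\ge1$ this holds because $t\eta_t\to\infty$. In part (c), $t\eta_t$ has a positive limit, and it suffices to multiply $M$ and $M'$ by a large common integer. We will enlarge this common factor once more in Lemma~\ref{lem:start}.

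\subsubsection{The Instance}

Let $\varphi(y)=\max\{y,9y-4\}$. To the two generators add variables $y,u,v,h,h'$ with
\[
0\le y\le1,\qquad \varphi(y)\le u\le5,\qquad 0\le v\le\min\{1,3y\},\qquad h,h'\ge0,
\]
and add two groups,
\[
P:\ (h,\ u-2e,\ 3s)\text{ with weights }(\kappa_t,p_t,3\theta_t),\qquad
Q:\ (h',\ y-e')\text{ with weights }(\kappa_t',q_t).
\]
Update \eqref{eq:upd} keeps the last weight of $P$ equal to $3\theta_t$. We set $\kappa_0=\kappa_0'=1$, so $\kappa_t,\kappa'_t\ge1$ throughout. The objective is to maximize
\[
d=v+\epsilon_0(10y-u+e+e'),
\]
where $\epsilon_0>0$. The linking constraints force every variable to zero, so $\zCG=0$.

The run described below is bounded and does not depend on $\epsilon_0$. We therefore analyze it first, and then impose an integer upper bound $B$ on $h$, $h'$ and all $f^j,f'^j$ that the run never reaches. This makes $\X$ a polytope. Last, we choose a rational $\epsilon_0$ with $\epsilon_0(5+(M+M')B)\le0.01$. Since $0\le10y-\varphi(y)\le5$, we then have $1\le\Delta(0)\le1.01$.

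Suppose the generator weights are nominal at iteration $t$ and $p_t>0$. Eliminating $h$ and $h'$ turns the aggregates of $P$ and $Q$ into
\[
p_t(u-2e)\le-9\theta_ts,\qquad q_t(y-e')\le0 .
\]
Define $\bar y_t\in(0,1]$ by $\varphi(\bar y_t)=\min\{5,\ 2e_t+9|\theta_t|/p_t\}$. Every feasible solution has $e\le e_t$, $e'\le e_t'$ and $y\le\bar y_t$. If $q_t>0$, it also has $y\le e'_t$. For fixed $y$, the best choices are $u=\varphi(y)$ and $v=\min\{1,3y\}$, and the objective is then strictly increasing in $y$, $e$ and $e'$. In the two cases
\begin{equation}\label{eq:y}
y_t=\begin{cases}\min\{\bar y_t,e'_t\}&\text{if }q_t>0,\\ \bar y_t&\text{if }q_t\le0\text{ and }\bar y_t\ge e_t',\end{cases}
\end{equation}
these upper bounds on $y,e,e'$ can be attained together. The optimal solution is then unique, has $y=y_t$, and continues the nominal run of both generators. Moreover,
\begin{equation}\label{eq:pq}
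p_{t+1}=p_t+\alpha_t(\varphi(y_t)-2e_t),\qquad q_{t+1}=q_t+\alpha_t(y_t-e_t') .
\end{equation}
If $y_t\ge1/3$, then $\Delta_t\ge1$ and iteration $t$ is a collapse.

\subsubsection{An Invariant Region}

At even iterations we maintain
\begin{equation}\label{eq:inv}
q_t>0,\qquad p_t-3q_t\ge\alpha_t,\qquad p_t-\tfrac32q_t\le25\alpha_t .
\end{equation}
These inequalities imply $q_t\le16\alpha_t$ and $\alpha_t\le p_t\le49\alpha_t$.

\begin{lemma}\label{lem:inv}
For all sufficiently large even $t$ the following holds. If the generator weights are nominal and \eqref{eq:inv} holds at $t$, then \eqref{eq:y} applies at $t$ and $t+1$, and \eqref{eq:inv} holds at $t+2$. In addition, either $q_{t+2}\le q_t-0.9\alpha_t\eta_t$, or iteration $t+1$ is a collapse and $q_{t+2}\le1.1\alpha_t$.
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_t$ and $\eta=\eta_t$. All $o(\cdot)$ terms below are uniform over the region \eqref{eq:inv}. By \eqref{eq:sig} and \eqref{eq:fast},
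\[
\varphi(y_t)\le2e_t+18\beta_t/\alpha\le0.05\eta .
\]
Hence $\varphi(y_t)=y_t$, $p_{t+1}=p_t+o(\alpha)>0$ and $q_{t+1}=q_t+o(\alpha)$. With $\hat p=p_{t+1}/\alpha$, we get
\begin{equation}\label{eq:ybar}
\varphi(\bar y_{t+1})=\min\{5,\,9/\hat p\}+o(1).
\end{equation}
Since $\hat p\le50$, this gives $\bar y_{t+1}\ge1/6>e'_{t+1}$. Thus \eqref{eq:y} applies at $t+1$.

\emph{Case 1: $q_{t+1}>0$.} Then $y_{t+1}=e'_{t+1}=o(\eta)$ and $q_{t+2}=q_{t+1}>0$. By \eqref{eq:sig} and \eqref{eq:pq},
\begin{align*}
p_{t+2}-p_t&=\alpha y_t-(2\lambda+o(1))\alpha\eta\in[-2.1\alpha\eta,\,-1.9\alpha\eta],\\
q_{t+2}-q_t&=\alpha y_t-(1+o(1))\alpha\eta\in[-1.1\alpha\eta,\,-0.9\alpha\eta].
\end{align*}
So $p-3q$ increases while the step size decreases. Also, $p-\frac32q$ decreases by at least
\[
\alpha\eta/4\ge100\beta_t\ge25(\alpha_t-\alpha_{t+2}).
\]
Hence \eqref{eq:inv} holds at $t+2$.

\emph{Case 2: $q_{t+1}\le0$.} Then $q_t$ and $q_{t+1}$ are both $o(\alpha)$, so $\hat p\le25+o(1)$. Write $y=y_{t+1}=\bar y_{t+1}$. Since $9/25>1/3$, \eqref{eq:ybar} gives $y\ge1/3$, and iteration $t+1$ is a collapse. By \eqref{eq:pq},
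\[
p_{t+2}=(\hat p+\varphi(y)+o(1))\alpha,\qquad q_{t+2}=(y+o(1))\alpha\in(0,\,1.1\alpha].
\]
Since $\hat p+\min\{5,9/\hat p\}\ge5$ and $y\le1$, we have $p_{t+2}-3q_{t+2}\ge(2-o(1))\alpha$.

If $y\le1/2$, then $\varphi(y)=y$ and $p_{t+2}-\frac32q_{t+2}\le(25-\frac16+o(1))\alpha$. If $y>1/2$, then \eqref{eq:ybar} gives $\hat p\le18+o(1)$, so $p_{t+2}\le(23+o(1))\alpha$. As $\alpha_{t+2}\sim\alpha$, \eqref{eq:inv} holds at $t+2$ either way.
\end{proof}

It remains to enter this region from iteration $0$.

\begin{lemma}\label{lem:start}
After multiplying $M$ and $M'$ by a suitable common integer, the following holds for every large even $t_0$. There are rational $p_0,q_0$ such that $p_t,q_t>0$ for all $t\le t_0$ and \eqref{eq:inv} holds at $t_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:reg}, \eqref{eq:sig} and \eqref{eq:fast}, there is an even $t_1$ such that every even $t\ge t_1$ satisfies
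\[
0<\beta_{t+1}\le2\beta_t,\qquad |\theta_t|\le2\beta_t,\qquad 5e'_{t+1}\le e_{t+1},\qquad \alpha_{t+1}e_{t+1}\ge40\beta_t .
\]
These conditions survive multiplying $M$ and $M'$ by a common positive integer. Choose it so that $2e_t\ge5$ for all $t<t_1$.

Let $F_t$ be the map $p_t\mapsto p_{t+1}$ given by \eqref{eq:y} and \eqref{eq:pq} when $q_t>0$. It does not depend on $q_t$, is continuous on $(0,\infty)$, and tends to infinity with its argument. So if $F_t(p)\le p_{t+1}$ for some $p>0$, there is a $p_t\ge p$ with $F_t(p_t)=p_{t+1}$.

Given an even $t_0\ge t_1$, set $p_{t_0}=10\alpha_{t_0}$ and work backward. Let $t\ge t_1$ be even, and suppose $p_{t+2}\ge10\alpha_{t+2}$. Since $\varphi(y)\le5y$ on $[0,1]$, we have $F_{t+1}(p)\le p-\alpha_{t+1}e_{t+1}\le p-40\beta_t$. We can therefore choose
\[
p_{t+1}\ge p_{t+2}+40\beta_t\ge10\alpha_t+10\beta_t .
\]
Since $F_t(10\alpha_t)\le10\alpha_t+0.9|\theta_t|\le p_{t+1}$, we can then choose $p_t\ge10\alpha_t$. For $t<t_1$ we have $F_t(p)\le p$, and we can choose $p_t\ge p_{t+1}$.

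Now set $q_{t_0}=\alpha_{t_0}$ and $q_t=q_{t+1}+\alpha_t(e_t'-y_t)\ge q_{t+1}$ for $t<t_0$. This gives a run in which all $p_t,q_t$ are positive and \eqref{eq:inv} holds strictly at $t_0$. By continuity, the same is true after moving $(p_0,q_0)$ to a nearby rational point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:sum}, $N(T)\min_{t<T}\alpha_t$ is bounded. This proves (a).

For (b) and (c), fix $M,M'$ as in Lemma~\ref{lem:start}, and then take $t_0$ large enough for Lemma~\ref{lem:inv}. By induction, \eqref{eq:y} applies at every iteration and \eqref{eq:inv} holds at every even $t\ge t_0$. All optimal solutions are therefore unique. They are also bounded, since $p_t,q_t,\theta_t$ and the generator variables are bounded and $\kappa_t,\kappa'_t\ge1$. So $B$ and $\epsilon_0$ can be chosen as described.

Let $T$ be large and even, and let $n$ be the number of collapses in $[T,2T)$. Summing the changes of $q$ in Lemma~\ref{lem:inv}, and using $1.1+0.9\eta_t\le2$, gives
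\begin{equation}\label{eq:count}
0<q_{2T}\le16\alpha_T+2n\alpha_T-0.9\sum_{\substack{T\le t<2T\\ t\text{ even}}}\alpha_t\eta_t .
\end{equation}
For $J\ge1$ the sum equals $\alpha_TT^{\gamma_J+o(1)}$ with $\gamma_J>0$, so $n\ge T^{\gamma_J-o(1)}$. Taking $2^{-J}<\varepsilon$ gives the count in (b).

In the setting of (c), \eqref{eq:fast} bounds the sum from below by $(200-o(1))(\alpha_T-\alpha_{2T})=(100-o(1))\alpha_T$. So \eqref{eq:count} forces $n\ge1$, and $N(T)=\Omega(\log T)$. Here $J=0$, so there are four groups, and all data and initial weights are rational.

In both cases, Lemma~\ref{lem:init} converts the initial weights to all ones.
\end{proof}

Every iteration of this run has $|s|=1$, and Lemma~\ref{lem:init} preserves the norm of each group's residual. The residual test in Algorithm~2 of \cite{KLM}, with any tolerance below $1$, is therefore never met. For infinitely many iteration limits, that algorithm returns a collapsed bound.

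\section{Application to Two-Stage Stochastic Mixed-Integer Programs}\label{sec:smip}

Scenario $k\in[K]$ has probability $p_k$, a copy $x_k\in\R^{n_1}$ of the first-stage decision, and a bounded mixed-integer set $\mathcal D_k$ of feasible first- and second-stage decisions. Following \cite{KLM}, there is one group for each first-stage variable $i$. Its residuals are $\bar x_i-x_{i,k}$ for $k\in[K]$. In the \emph{consensus-based} formulation, $\bar x$ is a variable that ranges over the bounded first-stage polyhedron. In the \emph{average-based} formulation, $\bar x=\sum_kp_kx_k$. The experiments in \cite{KLM} use the average-based formulation with $w_0=0$.

\subsection{Relatively Complete Recourse}

\begin{corollary}\label{cor:pos}
Suppose that every feasible first-stage decision has a feasible recourse decision in every scenario, and that the convex hull of the feasible first-stage decisions is full-dimensional. Then $\Delta_t\to0$ in both formulations, for every Robbins--Monro sequence. If $n_1=1$, neither assumption is needed.
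\end{corollary}

\begin{proof}
Let $x^\circ$ be an interior point of the convex hull. All copies, and $\bar x$ when it is a variable, can be moved independently in a neighborhood of $x^\circ$. The residual map is linear, vanishes when all of them equal $x^\circ$, and acts separately on each first-stage variable. It therefore maps this neighborhood onto a neighborhood of $0$ in $U_1\times\dots\times U_{n_1}$, and Theorem~\ref{thm:pos}(b) applies. If $n_1=1$, use Theorem~\ref{thm:pos}(a).
\end{proof}

\subsection{A Counterexample for the Average-Based Formulation}

\begin{corollary}\label{cor:neg}
Use the average-based formulation with $w_0=0$, and at each iteration select an optimal solution whose residual has the smallest norm. For every regular sequence with index $\gamma$ and every $\varepsilon>0$, there is a two-stage stochastic linear program with real data and equally likely scenarios on which $N(T)\ge T^{\gamma-\varepsilon}$ for all large $T$. For $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0$ rational, there is one with rational data, five first-stage variables and ten scenarios on which $N(T)=\Omega(\log T)$.
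\end{corollary}

\begin{proof}
Take the instance and run of Section~\ref{sec:main}, before Lemma~\ref{lem:init} is applied. Put $y,u,v,f^J,f'^J$ in one block, and give every other variable its own block. Then $\X$ is a product of block polytopes $\X_\tau$, and $d=\sum_\tau d_\tau$. Each linking row involves a single block, and the rows of one group involve different blocks.

For $\xi\in\X_\tau$, let $L_\tau\xi\in\R^r$ list the residuals that block $\tau$ contributes to the $r$ groups. Let $\omega_\tau\in\R^r$ list their weights at iteration $1$. Both vectors have entry zero where the block contributes no row. Since $\Delta(0)\le1.01$, we can choose rationals $D_\tau>\max d_\tau$ with $\sum_\tau D_\tau\le1/0.99$. Define
\[
Z_\tau=\conv\Bigl(\{(L_\tau\xi,\,0,\,d_\tau(\xi)):\xi\in\X_\tau\}\cup\{(\omega_\tau/\alpha_0,\,1,\,D_\tau)\}\Bigr)\subset\R^{r+1}\times\R .
\]
We call the added point the apex. There are $r+1$ first-stage variables, with zero cost. For each block create two scenarios,
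\[
\mathcal D_{\tau^\pm}=\{(x,d):(\mp x,d)\in Z_\tau\},
\]
with second-stage cost $-d$. A common translation makes all variables nonnegative without changing residuals or gaps.

Suppose the weights of $\tau^-$ are the negatives of those of $\tau^+$ for every $\tau$, as they are initially. Exchanging the two points of $Z_\tau$ used by $\tau^+$ and $\tau^-$, for all $\tau$ at once, then preserves feasibility and cost. On residuals it acts as a linear isometry. The optimal residuals form a compact convex set, so the one of smallest norm is fixed by this isometry. By averaging, it is the residual of an optimal solution in which $\tau^+$ and $\tau^-$ use the same point $(\zeta_\tau,d_\tau)\in Z_\tau$. For this solution $\bar x=0$, and the residual of $\tau^\pm$ is $\pm\zeta_\tau$. The symmetry of the weights is therefore preserved.

At iteration $0$ every scenario uses its apex, so the weights of $\tau^+$ become $(\omega_\tau,\alpha_0)$. From then on, the last aggregated constraint forces the last first-stage coordinate to zero in every scenario, which excludes the apexes. Iterations $t\ge1$ thus reproduce the run of Section~\ref{sec:main}, with the objective multiplied by $2/K$.

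The bounds have supremum $0$, and the zero solution satisfies the NACs, so $\zCG=0$. The gap at zero weights is $(2/K)\sum_\tau D_\tau$. Each collapse produced in Case~2 of Lemma~\ref{lem:inv} now has gap at least $2/K$ and remains a collapse, and \eqref{eq:count} holds with $n$ counting only these. For $J=0$ there are four groups and five blocks, which gives the stated sizes.
\end{proof}

\section{Conclusion}\label{sec:end}

For general Dantzig--Wolfe relaxations, subsequence convergence of the quasi-gradient bounds cannot be strengthened to convergence. Under regular steps of index $\gamma$, the number of collapses among the first $T$ iterations has worst-case exponent exactly $\gamma$. Convergence does hold with one group or under the interiority condition. In other cases an implementation should return the best bound it has seen, for which the analysis of \cite{KLM} remains valid.

Three questions are left open. We do not know whether some irregular Robbins--Monro sequence gives convergence on every instance. For $\alpha_t=\alpha_0/(t+1)$, we do not know whether two or three groups can fail. Finally, Corollary~\ref{cor:pos} does not cover relatively complete recourse with first-stage equations, as in the assignment model of \cite{KLM}.

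\end{document}
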